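# The Optimal Bias–Uncertainty Trade-off for Sample Sharing in Multi Agent Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that play linear bandits on a common finite arm set in $\mathbb R^d$ for $T$ rounds. Each agent belongs to an unknown group of $m$ agents whose mean rewards agree up to $r$. The groups need not be disjoint or separated. For $m\le N/100$, $T\ge d^2$ and polynomially many arms, we show that the minimax individual regret is, up to logarithmic factors,

$$
\Psi(m,r)=\min\Big\{\sqrt{dT},\ \ \sqrt{\tfrac{NT}{m}}+\inf_{q\in\{2,4,6,\dots\}}\big(\tfrac Nm\big)^{1/q}\Big(rT+N^{-1/(2q)}\sqrt{dT}\Big)\Big\}.
$$

Not knowing one's peers therefore amplifies the bias of sharing polynomially, and the rate has infinitely many phase transitions. It is attained by a polynomial-time algorithm, Moment-Audited Sample Sharing (MASS). When $N\le d^2$, the same bound holds for the members of any one such group, with no assumption on the other agents.

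## 1. Introduction

An agent facing a linear bandit with finitely many arms can secure regret $\tilde O(\sqrt{dT})$ alone. Samples from similar agents reduce its uncertainty, but bias its estimates. If the agent knows $m$ peers whose rewards are within $r$ of its own, pooling gives regret of order $rT+\sqrt{dT/m}$.

Cherkaoui, Barlier and Colin (2025) study this trade-off when the peers are unknown. Their algorithm, BASS, lets two agents share until their confidence ellipsoids separate. Without structural assumptions, they bound the regret of two agents up to the separation time. For $N$ agents, they assume identical parameters within clusters, and their bound contains a misassignment term governed by the distance between clusters.

This paper determines the trade-off for $N$ agents, with inexact peers and no separation. The answer differs from the known-peer rate in both its bias and its uncertainty terms.

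Section 2 reviews earlier work, and Section 3 gives the intuition. Section 4 treats a single agent. Section 5 introduces the sharing test. Section 6 presents the algorithm and the matching bounds. All proofs are in the appendices.

## 2. Related Work

**Separated clusters.** Gentile et al. (2014) introduced the similarity graph with edge deletions that BASS and our algorithm both use. Their analysis, like those of Li et al. (2019, 2025), needs a gap between clusters.

**Exact structure without separation.** Ghosh et al. (2021) remove the gap for random contexts that satisfy an eigenvalue condition. For unstructured arms, Lee et al. (2023) give gap-free bounds, and Lu and Zhang (2026) reach the optimal total regret, which is polynomial in the number of arms. Hu et al. (2021) treat linear bandits whose parameters span a low-dimensional subspace. The bounds of these last two papers, recalled in Section 6.2, concern exact structure and are averaged over agents.

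**Inexact peers.** Do et al. (2023) and Huang et al. (2025) study a single population with a given spread, so there is no group to discover. Guarantees for every member of an unknown group of given size and diameter go back to Alon et al. (2009), for noiseless binary preferences.

**Techniques we borrow.** Unbiased estimation of even powers is classical in norm estimation (Lepski et al., 1999); see Kania et al. (2025) for the related tolerant testing problem. Factors of the form $(N/m)^{1/q}$ occur in list-decodable mean estimation (Diakonikolas et al., 2018). Our hard prior adapts the hidden-direction construction of Diakonikolas et al. (2017), including its Legendre correction. We also use sampling at several accuracy levels (Lee et al., 2023), local-search designs (Madan et al., 2019), minimum-distance selection (Devroye and Lugosi, 2001) and phased elimination (Lattimore and Szepesvári, 2020).

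### 2.1 Our contributions

1. *An individual guarantee without structure.* One run of MASS satisfies a regret bound for every agent and every group containing it, whatever the other parameters are.
2. *The optimal trade-off.* We prove matching upper and lower bounds jointly in $N,m,r,d$ and $T$. To our knowledge, this rate was not known.
3. *A collective sharing test.* We certify pooled estimates through high moments over whole neighborhoods. We show that one common set of random probes serves all neighborhoods at once.

## 3. Preliminaries

### 3.1 Notation

The arm set $\mathcal X\subset\mathbb R^d$ has $K$ elements. Agent $i\in[N]$, where $N\ge2$, has parameter $\theta_i$ and mean rewards $\mu_i(x)=\theta_i^\top x$. Arms and parameters have Euclidean norm at most one. The gap is $\Delta_i(x)=\max_{x'}\mu_i(x')-\mu_i(x)$, and $\|\cdot\|_\infty$ is the supremum norm over arms.

For a confidence level $\delta\in(0,1)$, set

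$$
\iota=4\log(2KNT/\delta),\qquad H=\lceil\log_2N\rceil,\qquad \Lambda=8(H+4).
$$

The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le C\iota^Cb$. The exponent $q$ is always a positive even integer.

### 3.2 A simple one arm problem

The following calculation is motivation only. Fix an arm, and let $a_j$ be the error that a pooled estimate makes for agent $j$. Suppose each $a_j$ is observed with noise $\sigma=\sqrt{d/T}$. Then $\sum_ja_j^q$ can be estimated to within about $\sigma^q\sqrt N$.

If the errors are of size $r$, we can thus certify that this sum is at most about $Nr^q+\sigma^q\sqrt N$. A group of $m$ agents with error $\epsilon$ contributes $m\epsilon^q$. So $\epsilon$ is at most about

$$
(N/m)^{1/q}\big(r+\sigma N^{-1/(2q)}\big).
$$

A larger $q$ reduces the amplification of the bias, but also reduces the gain from averaging.

## 4. Single agent estimation

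**Lemma 4.1 (Design).** Every nonempty $A\subseteq\mathcal X$ contains a list $z_1,\dots,z_{2d}$, with repetitions allowed, that spans $\operatorname{span}A$ and satisfies $x^\top(\sum_lz_lz_l^\top)^+x\le1$ for all $x\in A$.

Let $n\ge2d$ be a power of two, and let each agent $j$ have an active set $A_j$. In a *sweep*, each agent plays its list $\lfloor n/(2d)\rfloor$ times. From these samples alone it computes least-squares estimates $\hat\mu_j(x)$ for $x\in A_j$.

Each estimation error is a linear combination of noise terms whose squared coefficients sum to at most $4d/n$. We write $\omega=\sqrt{8d\iota/n}$.

## 5. Adaptive sample sharing

### 5.1 Collaborative setting

In round $t$, a central controller chooses an arm $x_{i,t}$ for each agent and observes $\mu_i(x_{i,t})$ plus noise. Order the observations by round and then by agent. Each noise term is conditionally 1-sub-Gaussian given everything before it. The regret of agent $i$ is $R_i=\sum_{t\le T}\Delta_i(x_{i,t})$.

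**Definition 5.1.** For $r\in[0,2]$, an *$(m,r)$-group* is a set of at least $m$ agents, any two of which satisfy $\|\mu_j-\mu_{j'}\|_\infty\le r$. An instance is *$(m,r)$-covered* if every agent belongs to such a group.

The clustering assumption of Cherkaoui et al. corresponds to $r=0$ and $m=\rho_{\min}N$, the size of the smallest cluster.

We analyze two *scenarios* together. Each consists of a pair $(m,r)$, a set $U$ of agents and a number $\alpha$.

- **(a)** $U$ is one $(m,r)$-group, the other agents are arbitrary, and $\alpha=\max\{N^{-1/2},d^{-1}\}$.
- **(b)** The instance is $(m,r)$-covered, $U=[N]$, and $\alpha=N^{-1/2}$.

The accuracy associated with a scenario is

$$
\psi(n)=\min\Big\{\sqrt{\tfrac dn},\ \sqrt{\tfrac N{mn}}+\inf_q\big(\tfrac Nm\big)^{1/q}\Big(r+\alpha^{1/q}\sqrt{\tfrac dn}\Big)\Big\}.
$$

In scenario (b), $T\psi(T)=\Psi(m,r)$. In scenario (a), we denote $T\psi(T)$ by $\Psi^+(m,r)$. A graph on $[N]$ is *faithful* to a scenario if it joins all distinct $j,j'\in U$ with $\|\mu_j-\mu_{j'}\|_\infty\le r$.

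Each agent holds a score function $h_j:\mathcal X\to[0,1]$ with minimum zero. It defines an active set and a core,

$$
A_j=\{x:h_j(x)\le7/8\},\qquad I_j=\{x:h_j(x)\le3/4\}.
$$

The initial graph $G_0$ joins $j$ and $j'$ when $\|h_j-h_{j'}\|_\infty\le1/\Lambda$. In every subgraph of $G_0$, with graph distance $\operatorname{dist}$, we therefore have

$$
x\in I_i\ \text{ and }\ \operatorname{dist}(i,j)\le H+4\quad\Longrightarrow\quad x\in A_j.\tag{1}
$$

### 5.2 Separation test

The following procedure has a moment order $q$ and a tolerance $s$. Agents play only their own active arms.

**Procedure Share$(n,q,s)$.**

Start with $G=G_0$ and run a sweep. Delete the edge $jj'$ if $|\hat\mu_j(x)-\hat\mu_{j'}(x)|>s+2\omega$ for some $x\in A_j\cap A_{j'}$. Set the pending set to $\mathcal P=\mathcal X$, and repeat the following until it is empty.

1. **Probe.** For each level $k=0,\dots,\log_2n$, draw $n2^{-k}$ arms independently and uniformly from $\mathcal P$. Each draw is played $2^k$ times by all agents for which it is active; the others play any active arm. Delete $jj'$ if, on a draw that both played, their averages differ by more than $s+2\eta_k$, where $\eta_k=\sqrt{2\iota2^{-k}}$.
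2. **Pool.** Let $\mathcal N_i$ consist of $i$ and its neighbors. Run a sweep and set $g_i(x)=|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}\hat\mu_j(x)$ for $x\in I_i$.
3. **Audit.** Run $q$ further sweeps, and set, for $x\in I_i$,
$$
\hat V_i(x)=\sum_{j\in\mathcal N_i}\prod_{l=1}^q\big(\hat\mu^{(l)}_j(x)-g_i(x)\big).
$$
4. **Retire.** Remove from $\mathcal P$ the $\lceil|\mathcal P|/2\rceil$ arms with the smallest $\max_{i:x\in I_i}\hat V_i(x)$, an empty maximum being zero. Output the current values $g_i(x)$ for these arms.

The results of this section hold on a good event of probability at least $1-\delta$, for all calls completed by round $T$. This event is defined in Appendix A and does not depend on the scenario. Write

$$
X_{jj'}(x)=\big(|\mu_j(x)-\mu_{j'}(x)|-s\big)_+\mathbf 1\{x\in A_j\cap A_{j'}\}.
$$

**Lemma 5.2 (Surviving edges).** An edge with $\|\mu_j-\mu_{j'}\|_\infty\le s$ is never deleted. After each Probe step, every surviving edge satisfies

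$$
\|X_{jj'}\|_\infty\le4\omega,\qquad \frac1{|\mathcal P|}\sum_{x\in\mathcal P}X_{jj'}(x)^2\le\zeta^2:=\frac{96\iota^3}n.
$$

The next lemma passes from single edges to all neighborhoods at once. Summing the previous bound over neighborhoods would lose a factor of up to $N$.

**Lemma 5.3 (Neighborhood spread).** After each Probe step, at least half of the arms $x\in\mathcal P$ have the following property. For every $i$ with $x\in I_i$, there are $y\in\mathbb R$ and numbers $v_j\ge0$, indexed by the agents with $\operatorname{dist}(i,j)\le2$, such that

$$
|\mu_j(x)-y|\le(H+2)s+v_j,\qquad \|v\|_2\le\bar v:=8(H+2)\zeta\sqrt N.
$$

**Lemma 5.4 (Audit).** Let $D_i(x)=\big(\sum_{j\in\mathcal N_i}|\mu_j(x)-g_i(x)|^q\big)^{1/q}$ and $u=q\omega N^{1/(2q)}$. For $x\in I_i$,

$$
\hat V_i(x)_+^{1/q}\le3\max\{D_i(x),u\},\qquad D_i(x)\le\max\big\{8u,\ 2\hat V_i(x)_+^{1/q}\big\}.
$$

### 5.3 Separation time

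The order and the tolerance can be selected from the data.

**Procedure Estimate$(n)$.** Run Share$(n,q,s)$ for all even $q\le2H$ and all $s\in\{2,1,\frac12,\dots,\frac1n\}$. Each run gives agent $i$ a candidate function on $I_i$. One more sweep adds its local estimate as a candidate.

For every pair of candidates, agent $i$ then plays, $n$ times, an arm of $I_i$ on which they differ most. It returns the candidate $f_i$ whose largest deviation from the observed averages is smallest.

**Theorem 5.5 (Accuracy of sharing).** There is a $\kappa$, with $1\le\kappa\le C\iota^C$, such that Estimate$(n)$ lasts between $n$ and $\kappa n$ rounds and, for every scenario to which $G_0$ is faithful,

$$
|f_i(x)-\mu_i(x)|\le\kappa\psi(n)\qquad\text{for all } i\in U,\ x\in I_i.
$$

**Corollary 5.6 (Separation time).** Suppose the agents form exact clusters of size at least $m$, at mutual distance at least $\gamma$ in $\|\cdot\|_\infty$. Given $m$ and $\gamma$, one call to Estimate recovers the clusters in

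$$
\lesssim\ d+\gamma^{-2}\min\big\{d,\ (N+d\sqrt N)/m\big\}
$$

rounds. For comparison, local estimates need order $d/\gamma^2$ rounds to reach accuracy $\gamma$.

## 6. The Moment-Audited Sample Sharing algorithm

### 6.1 Description of the algorithm

Besides $T$ and $\delta$, the algorithm has one input, a regret target $B\ge1$.

**Algorithm MASS$(B)$.** Set $h_i\equiv0$ for all $i$, and let $\epsilon_\ell=8\Lambda2^{-\ell}$. For $\ell=0,1,\dots$, until round $T$:

1. Let $n_\ell$ be the smallest power of two that is at least $\max\{2d,B/\epsilon_\ell\}$.
2. Form $A_i$, $I_i$ and $G_0$ from the current scores, and run Estimate$(n_\ell)$.
3. Set $h_i(x)=\min\{1,(\max_{I_i}f_i-f_i(x))/\epsilon_{\ell+1}\}$ for $x\in I_i$, and $h_i(x)=1$ otherwise.

The running time is polynomial in $N,K,d$ and $T$.

### 6.2 Theoretical analysis

**Theorem 6.1 (Individual regret).** With probability at least $1-\delta$, MASS$(B)$ satisfies the following for all $m$ and $r$ simultaneously.

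(a) Every member $i$ of an $(m,r)$-group has
$$R_i\lesssim d+B+\Psi^+(m,r)^2/B.$$

(b) If the instance is $(m,r)$-covered, every agent has
$$R_i\lesssim d+B+\Psi(m,r)^2/B.$$

**Theorem 6.2 (Lower bound).** Let $d\ge2$, $T\ge d^2$, $1\le m\le N/100$ and $r\in[0,2]$, and let the noise be standard Gaussian. There is a set of at most $100NT$ arms such that every algorithm, even one that knows $m$ and $r$, has

$$
\max_i\mathbb E[R_i]\ge\frac{c\,\Psi(m,r)}{\sqrt{\log(NT)}}
$$

on some $(m,r)$-covered instance.

In this range, $\Psi\ge\sqrt T\ge d$. Taking $B=\Psi$ and $\delta=1/T$ in Theorem 6.1(b) thus shows that **the minimax individual regret is $\tilde\Theta(\Psi(m,r))$**.

Moreover, $\Psi^+=\Psi$ when $N\le d^2$, and $\Psi^+\le2\Psi$ when the infimum defining $\Psi$ is attained at $q=2$. In both cases the structure-free bound (a) is also optimal.

**Discussion.** If $m\le\sqrt N$, then $\Psi=\sqrt{dT}$. Even $\sqrt N$ identical peers give at most a logarithmic gain in the worst case.

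For larger groups, take $N\le d^2$, $m=N^{1-a}$ with $0<a<1/2$, and $r=N^{-b}\sqrt{d/T}$ with $b>0$. The optimal gain over playing alone is $N^{\beta}$, where

$$
\beta=\max_{q\in\{2,4,\dots\}}\min\Big\{b-\frac aq,\ \frac{1-2a}{2q}\Big\}.
$$

As a function of $b$, this alternates infinitely often between slopes zero and one. For example, when $a=1/4$ and $b=1/8$, known peers give a gain of $N^{1/8}$. With unknown peers, the second-moment bound gives no gain, and the fourth moment gives the optimal gain $N^{1/16}$.

The table compares the available bounds, omitting logarithms. Here $M$ is the number of clusters.

| Result | Setting | Regret per agent |
|---|---|---|
| Cherkaoui et al. (2025), as reported | exact clusters | $\sqrt{dT/m}$ plus a separation-dependent term |
| Hu et al. (2021) | rank $M$ | $\sqrt{dMT}+d\sqrt{MT/N}$, on average |
| Lu and Zhang (2026) | exact clusters, unstructured arms, random arrivals | $\sqrt{MT(1+K/N)}$, on average |
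| **Theorem 6.1(a)** | one inexact group, other agents arbitrary | $\Psi^+(m,r)$, for each member |
| **Theorems 6.1(b) and 6.2** | inexact groups, no separation | $\Psi(m,r)$, for each agent; optimal |

On a fixed separated instance with very large $T$, the leading term in the first row is smaller than $\Psi$. Theorem 6.2 shows that the separation-dependent term cannot be dropped uniformly over instances. Our optimality claim concerns the worst case over arm sets of polynomial size, and particular arm sets can be easier.

## 7. Conclusion

When peers are unknown, the balance between bias and uncertainty is set by the best even moment that the agents can estimate together. We determined the resulting regret up to logarithmic factors, which we did not optimize.

One regime of the structure-free bound remains open. If $N>d^2$ and the best order $q$ exceeds two, we do not know whether agents outside every large group make the term $d^{-1}$ in $\Psi^+$ necessary.

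## A. Appendix: Technical lemmas

**Proof of Lemma 4.1.** Work in $\operatorname{span}A$, of dimension $d'\le d$; the case $d'=0$ is trivial. Take a spanning list for which no single replacement multiplies $\det V$, where $V=\sum_lz_lz_l^\top$, by more than $1+1/(2d)$. Local search from a greedily chosen basis finds one in polynomial time.

Fix $x\in A$ and put $\tau=x^\top V^{-1}x$. Replacing $z_l$ by $x$ multiplies the determinant by

$$
(1+\tau)(1-z_l^\top V^{-1}z_l)+(x^\top V^{-1}z_l)^2.
$$

Summing over $l$ gives $(1+\tau)(2d-d')+\tau\le2d+1$. Hence $\tau\le(d'+1)/(2d-d'+1)\le1$. ∎

**The good event.** Let $w$ be a vector determined before a sweep and supported on agents for which $x$ is active. By sub-Gaussianity, with conditional probability at least $1-2e^{-\iota}$,

$$
\Big|\sum_jw_j\big(\hat\mu_j(x)-\mu_j(x)\big)\Big|\le\omega\|w\|_2.\tag{2}
$$

The good event requires the following, up to round $T$.

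- Inequality (2) holds in every sweep for each single agent and active arm. It also holds for the uniform weights used in Pool and for the audit weights in (3) below.
- Every average of $2^k$ pulls, in Probe or in the final selection of Estimate, is within $\eta_k$ of its mean.
- At every probe level $k$ and for every pair $j,j'$, the set $\{x\in\mathcal P:X_{jj'}(x)>4\eta_k\}$ receives a draw whenever its density in $\mathcal P$ exceeds $\iota2^k/n$.

There are at most $4N^2KT$ requirements, and each fails with probability at most $2e^{-\iota}$. The good event therefore has probability at least $1-\delta$.

## B. Appendix: Separation test

**Proof of Lemma 5.2.** The first claim and the uniform bound follow from the deletion thresholds and the accuracy of the estimates.

A draw at level $k$ with $X_{jj'}(x)>4\eta_k$ deletes the edge. For a surviving edge, such arms therefore have density at most $\iota2^k/n$ in $\mathcal P$. Since $X_{jj'}\le2\le4\eta_0$, its mean square over $\mathcal P$ is at most

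$$
16\eta_{\log_2n}^2+\sum_{k=1}^{\log_2n}16\eta_{k-1}^2\frac{\iota2^k}n=\frac{32\iota+64\iota^2\log_2n}n\le\zeta^2.\qquad∎
$$

**Proof of Lemma 5.3.** Define probability vectors

$$
W_j(j')=\frac{2^{-\operatorname{dist}(j,j')}}{Z_j},\qquad Z_j=\sum_{j'}2^{-\operatorname{dist}(j,j')}\ge1,
$$

with $2^{-\infty}=0$. They have two properties. First, $W_i$ gives mass at most $N2^{-H-1}\le1/2$ to agents at distance greater than $H$ from $i$. Second, if $\operatorname{dist}(i,j)\le2$, then $W_i\le16W_j$, because numerators and denominators each change by a factor of at most four.

If $\operatorname{dist}(j,j')\le H+2$, fix a shortest path from $j$ to $j'$, and let $Y_{jj'}(x)$ be the sum of the functions $X$ over its edges. Otherwise let $Y_{jj'}=0$. Put

$$
F(x)=\sum_{j,j'}W_j(j')Y_{jj'}(x)^2.
$$

By Lemma 5.2 and Minkowski's inequality, the mean of $F$ over $\mathcal P$ is at most $N(H+2)^2\zeta^2$. At least half of the pending arms thus satisfy $F(x)\le2N(H+2)^2\zeta^2$.

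Fix such an arm and an agent $i$ with $x\in I_i$. The second property gives

$$
\sum_{j':\,\operatorname{dist}(i,j')\le H}W_i(j')\sum_{j:\,\operatorname{dist}(i,j)\le2}Y_{jj'}(x)^2\le16F(x).
$$

By the first property, for some $j'$ with $\operatorname{dist}(i,j')\le H$ the inner sum is at most $32F(x)\le\bar v^2$. Take $y=\mu_{j'}(x)$ and $v_j=Y_{jj'}(x)$.

The path from $j$ to $j'$ has at most $H+2$ edges and stays within distance $H+4$ of $i$. By (1), $x$ is active at all its vertices. Summing along the path gives $|\mu_j(x)-y|\le(H+2)s+v_j$. ∎

**Proof of Lemma 5.4.** Drop $i$ and $x$ from the notation. Let $a_j=\mu_j-g$ and $\xi_{jl}=\hat\mu_j^{(l)}-\mu_j$. Telescoping the product gives

$$
\hat V-D^q=\sum_{l=1}^q\sum_{j\in\mathcal N}w_{jl}\xi_{jl},\qquad w_{jl}=a_j^{q-l}\prod_{l'<l}(a_j+\xi_{jl'}).\tag{3}
$$

The weights $w_{jl}$ are determined before sweep $l$. On the good event,

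$$
|w_{jl}|\le(|a_j|+\omega)^{q-1}\le e\max\{|a_j|,q\omega\}^{q-1}.
$$

Since $2q-2\ge q$, we have $\|a\|_{2q-2}\le D$. Hence $\|w_{\cdot l}\|_2\le e\big(D^{q-1}+\sqrt N(q\omega)^{q-1}\big)$. Applying (2) for each $l$ yields

$$
|\hat V-D^q|\le e\,(uD^{q-1}+u^q).
$$

Thus $\hat V\le(1+2e)\max\{D,u\}^q$, which proves the first claim. If $D\ge8u$, then $\hat V\ge(1-e/8-e/64)D^q\ge D^q/2$, which proves the second. ∎

## C. Appendix: Accuracy of sharing

**Proof of Theorem 5.5.** Estimate makes $O(\iota^2)$ calls to Share. Each has $O(\iota)$ iterations of $O(\iota n)$ rounds. The final selection takes $O(\iota^4n)$ rounds, and one probe level alone takes $n$. This proves the claim on the duration.

Fix a call with $q\le2H$ and $s\ge r$. By Lemma 5.2, its graph remains faithful. Set

$$
\mathcal E=\sqrt{\tfrac N{mn}}+\big(\tfrac Nm\big)^{1/q}\Big(s+\alpha^{1/q}\sqrt{\tfrac dn}\Big).
$$

We have $\bar v\lesssim\sqrt{N/n}$. Since $\alpha\ge N^{-1/2}$, we also have $\omega\le u\lesssim m^{1/q}\mathcal E$.

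*Step 1: half of the pending arms have small moments.* Fix an iteration, an arm $x$ with the property in Lemma 5.3, and any $i\in[N]$ with $x\in I_i$. Write $\|\cdot\|_q$ for the norm over $j\in\mathcal N_i$. We claim that, for some $y$,

$$
\|\mu_\cdot(x)-y\|_q\lesssim m^{1/q}\mathcal E.\tag{4}
$$

We use the inequality $\|\min\{v,t\}\|_q\le\bar v^{2/q}t^{1-2/q}$, valid for all $t>0$.

In scenario (a), Lemma 5.2 places the values $\mu_j(x)$, $j\in\mathcal N_i$, in an interval of length $2s+8\omega$. Projecting $y$ onto this interval gives

$$
|\mu_j(x)-y|\le(H+2)s+\min\{v_j,8\omega\}.
$$

The norm in (4) is then $\lesssim N^{1/q}s+(N/d)^{1/q}\sqrt{d/n}$. This proves (4), because $\alpha\ge1/d$.

In scenario (b), each $j\in\mathcal N_i$ belongs to an $(m,r)$-group. That group is a clique, so it lies within distance two of $i$. One of its members $j'$ has $v_{j'}\le\bar v/\sqrt m$. As $|\mu_j(x)-\mu_{j'}(x)|\le s$, we get

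$$
|\mu_j(x)-y|\le(H+3)s+\min\{v_j,\bar v/\sqrt m\}.
$$

The norm in (4) is then $\lesssim N^{1/q}s+m^{1/q}\sqrt{N/(mn)}$, which again proves (4).

By (2), $g_i(x)$ is within $\omega/\sqrt{|\mathcal N_i|}$ of the average of $\mu_j(x)$ over $\mathcal N_i$. Jensen's inequality and the triangle inequality now give

$$
D_i(x)\le2\|\mu_\cdot(x)-y\|_q+\omega\lesssim m^{1/q}\mathcal E.
$$

*Step 2: retired arms are accurate.* By Step 1 and the first part of Lemma 5.4, at least $\lceil|\mathcal P|/2\rceil$ pending arms satisfy

$$
\max_{i:x\in I_i}\hat V_i(x)_+^{1/q}\lesssim m^{1/q}\mathcal E.
$$

The retired arms have the smallest audit values, so they satisfy the same bound. The second part of Lemma 5.4 then gives $D_i(x)\lesssim m^{1/q}\mathcal E$ for every retired $x\in I_i$.

If $i\in U$, then $\mathcal N_i$ contains an $(m,r)$-group that includes $i$. Some member $j$ of it has $|\mu_j(x)-g_i(x)|\le m^{-1/q}D_i(x)$. Therefore

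$$
|\mu_i(x)-g_i(x)|\le r+m^{-1/q}D_i(x)\lesssim\mathcal E.
$$

Every arm is eventually retired, so this bounds the error of the call on all of $I_i$.

*Step 3: selection.* The grid contains a tolerance $s\in[r,2r+1/n]$, and $(N/m)^{1/q}/n\le\sqrt{N/(mn)}$. Restricting to $q\le2H$ changes the infimum in $\psi$ by a factor of at most $\sqrt2$, because $(N/m)^{1/(2H)}\le\sqrt2$ and $\alpha^{1/q}$ is nondecreasing in $q$. The local candidate has error at most $\omega$. Each $i\in U$ thus has a candidate $f^*$ whose error on $I_i$ is $\epsilon^*\lesssim\psi(n)$.

Let $\eta=\sqrt{2\iota/n}$. The candidate $f^*$ is within $\epsilon^*+\eta$ of all the observed averages, and hence so is $f_i$. The tested arms include one on which these two differ most, so they differ by at most $2\epsilon^*+2\eta$ on $I_i$. The error of $f_i$ is at most $3\epsilon^*+2\eta\lesssim\psi(n)$, since $\psi(n)\ge n^{-1/2}$. ∎

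**Proof of Corollary 5.6.** Take $h_i\equiv0$, so that $G_0$ is complete and $I_i=\mathcal X$. Scenario (b) with $r=0$ and $q=2$ gives

$$
n\psi(n)^2\le\min\{d,\ 2(N+d\sqrt N)/m\}.
$$

Choose the smallest admissible $n$ for which this guarantees $\kappa\psi(n)<\gamma/4$. Two agents are then in the same cluster exactly when $\|f_i-f_j\|_\infty<\gamma/2$. ∎

## D. Appendix: Individual regret upper bound

**Proof of Theorem 6.1.** Work on the good event and fix a scenario. We may assume $r\le\psi(T)$. Otherwise $\psi(T)=\sqrt{d/T}$, and for each agent $i$ we use instead scenario (a) with $U=\{i\}$, $m=1$ and $r=0$, whose rate is no larger.

Let $\epsilon_*=(16\Lambda\kappa)^2\,T\psi(T)^2/B$. Consider the following property of the scores at the start of phase $\ell$:

$$
\big\|h_i-\min\{1,\Delta_i/\epsilon_\ell\}\big\|_\infty\le\frac1{4\Lambda}\qquad\text{for all }i\in U.\tag{5}
$$

It holds for $\ell=0$, because $\Delta_i\le2$.

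Suppose (5) holds for a completed phase $\ell$ with $\epsilon_\ell\ge\epsilon_*$. We show that it holds for phase $\ell+1$. We have $B/\epsilon_\ell\le n_\ell\le T$. The function $\psi(n)$ is nonincreasing and $\sqrt n\,\psi(n)$ is nondecreasing, so

$$
r\le\kappa\psi(n_\ell)\le\kappa\psi(T)\sqrt{T\epsilon_\ell/B}\le\frac{\epsilon_\ell}{16\Lambda}.
$$

If $j,j'\in U$ and $\|\mu_j-\mu_{j'}\|_\infty\le r$, their gaps differ by at most $2r$. By (5), their scores differ by at most $1/(2\Lambda)+2r/\epsilon_\ell\le1/\Lambda$. So $G_0$ is faithful, and Theorem 5.5 gives $|f_i-\mu_i|\le\epsilon_\ell/(16\Lambda)$ on $I_i$ for all $i\in U$.

By (5), $I_i$ contains an optimal arm. On $I_i$, the estimated gaps are therefore accurate to $\epsilon_\ell/(8\Lambda)=\epsilon_{\ell+1}/(4\Lambda)$. Outside $I_i$, (5) gives $\Delta_i\ge\epsilon_\ell/2=\epsilon_{\ell+1}$, so the new score and its target both equal one. This proves (5) for phase $\ell+1$.

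Whenever (5) holds, all active arms of $i\in U$ have gap at most $\epsilon_\ell$. Active sets only shrink from one phase to the next. So every arm that $i$ plays in phase $\ell$ has gap at most $\max\{\epsilon_\ell,\epsilon_*\}$.

Phase $\ell$ lasts at most $\kappa n_\ell$ rounds, and $n_\ell\epsilon_\ell\le4d\epsilon_\ell+2B$. Since $B\ge1$, there are $O(\iota)$ phases. Hence

$$
R_i\le T\epsilon_*+\kappa\sum_\ell(4d\epsilon_\ell+2B)\lesssim\frac{(T\psi(T))^2}B+d+B.\qquad∎
$$

## E. Appendix: Lower bound

**Proof of Theorem 6.2.** Write $p=m/N$, $\sigma=\sqrt{d/T}$ and

$$
\phi=\min\Big\{\sigma,\ \inf_qp^{-1/q}\max\{r,\sigma N^{-1/(2q)}\}\Big\}.
$$

Then $\Psi\le\sqrt{T\min\{d,1/p\}}+2T\phi$. We give three constructions. The theorem follows by using the one with the largest bound, a choice that depends only on $N,m,r,d$ and $T$.

*Step 1: two elementary constructions.* Consider $M\ge2$ unit-variance Gaussian arms. One has mean $\epsilon\le\frac14\sqrt{M/T}$ and the others have mean zero. The argument of Auer et al. (2002) applies Pinsker's inequality against the all-zero instance. It shows that, on average over its position, the good arm is pulled at most $T/M+\frac{T\epsilon}2\sqrt{T/M}\le\frac58T$ times in expectation. For some position, the regret is thus at least $\epsilon T/4$.

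We apply this to agent 1, with arms $e_1,\dots,e_M$ and $\theta_1=\epsilon e_k$ for an unknown $k$. The other agents have fixed parameters, so their rewards carry no information about $k$.

- Take $M=\min\{d,\lfloor(N-1)/m\rfloor\}$ and $\epsilon=\frac14\sqrt{M/T}$. Divide the other agents among the parameters $\epsilon e_1,\dots,\epsilon e_M$, at least $m$ to each. The regret is at least $c\sqrt{T\min\{d,1/p\}}$.
- Take $M=d$ and $\epsilon=\min\{r,\sigma\}/4$, and give the other agents parameter zero. The regret is at least $cT\min\{r,\sigma\}$.

Both families are $(m,r)$-covered.

From now on, let $K=100NT$, $\lambda=\sqrt{8\log K}$ and $\epsilon=c_1\phi/\lambda$, where $c_1\le1/240$ is a small absolute constant. It remains to prove a lower bound of $c\epsilon T$. The first construction does so if $d<16\lambda^2$, and the second if $r\ge\epsilon$. We therefore assume $d\ge16\lambda^2$ and $r<\epsilon$.

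Choose $K$ unit vectors whose pairwise inner products are at most $\lambda/\sqrt d\le1/4$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $q$ be the smallest even integer with $\sigma N^{-1/(2q)}\ge r$. It exists because $r<\sigma$. Put $\tau=0$ if $q=2$, and $\tau=r/(4\lambda)$ otherwise. The definition of $\phi$, used at $q$ and at $q-2$, gives

$$
\epsilon\le c_1\frac\sigma\lambda(p\sqrt N)^{-1/q},\qquad\text{and, if } q\ge4,\qquad \epsilon\le\frac\tau{60}\,p^{-1/(q-2)}.\tag{6}
$$

*Step 2: matching moments.* Let $\nu_0=\mathcal N(0,\tau^2)$ and

$$
\nu_1=\nu_0+10p\,(\delta_\epsilon+\delta_{-\epsilon}-w).
$$

For $q=2$, take $w=2\delta_0$. For $q\ge4$, let $w$ be the signed measure on $[-\tau,\tau]$ with density

$$
w(a)=\frac1\tau\sum_{l\le q-2,\ l\text{ even}}(2l+1)P_l(\epsilon/\tau)P_l(a/\tau),
$$

where $P_l$ are the Legendre polynomials. By orthogonality, $\nu_1-\nu_0$ integrates every polynomial of degree less than $q$ to zero.

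Recall that $|P_l|\le1$ on $[-1,1]$ and $|P_l(y)|\le(2y)^l$ for $y\ge1$. For $q\ge4$, the coefficients $2l+1$ sum to $q(q-1)/2\le3^{q-2}$. Using (6),

$$
|w(a)|\le\tau^{-1}(6\epsilon/\tau)^{q-2}\le\frac1{100p\tau}.
$$

The density of $\nu_0$ exceeds $0.24/\tau$ on $[-\tau,\tau]$, while $10p|w|\le0.1/\tau$. For $q=2$, the mass removed from zero is $20p\le1/5$. In both cases $\nu_1$ is a probability measure, $\nu_1-\nu_0$ is supported on $[-\epsilon,\epsilon]$, and

$$
\nu_1\ge\tfrac12\nu_0,\qquad\int|a|^q\,d|\nu_1-\nu_0|\le10p\big(2\epsilon^q+2\tau^2(6\epsilon)^{q-2}\big)\le10p\,(6\epsilon)^q.\tag{7}
$$

*Step 3: hiding an arm.* Fix an algorithm. Under $\mathbb P_0$, draw the parameters independently from $\mathcal N(0,\tau^2I)$. There are $NT$ pulls in total, so some arm $z$ is ever pulled with $\mathbb P_0$-probability at most $1/100$.

Write $\theta_j=a_jz+\theta_j^\perp$. Under $\mathbb P_0$, the components $a_j\sim\nu_0$ and $\theta_j^\perp\sim\mathcal N(0,\tau^2(I-zz^\top))$ are independent. Define $\mathbb P_1$ by drawing each $a_j$ from $\nu_1$ instead.

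Stop the interaction just before the first round in which some agent would pull $z$. The stopped history includes the algorithm's random seed, so it determines whether $z$ is ever pulled. We bound the divergence between its two laws.

Let $X_j$ and $y_j$ be the design matrix and the reward vector of agent $j$ in this history. Integrating its Gaussian likelihood over $\theta_j^\perp$ leaves a function of $a_j=a$ proportional to

$$
\Gamma_j(a)=\exp(aS_j-a^2J_j/2),
$$

where

$$
S_j=(X_jz)^\top\Sigma_j^{-1}y_j,\quad J_j=(X_jz)^\top\Sigma_j^{-1}X_jz,\quad \Sigma_j=I+\tau^2X_j(I-zz^\top)X_j^\top.
$$

Put $\varrho=\sigma/\lambda$, so that $\tau\le\epsilon\le\varrho/2$. Since $z$ has not been pulled, $0\le J_j\le T\lambda^2/d=\varrho^{-2}$.

The algorithm's choices contribute the same factors to both likelihoods, and both priors are products over agents. The likelihood ratio of the stopped history is therefore

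$$
\prod_jL_j,\qquad L_j=\frac{\int\Gamma_j\,d\nu_1}{\int\Gamma_j\,d\nu_0}.
$$

Adaptivity makes the $L_j$ dependent. However, each $L_j$ is itself the likelihood ratio for changing only the law of $a_j$, so $\mathbb E_0L_j=1$. By (7), $L_j\ge1/2$. The inequality $t-1-\log t\le(t-1)^2$ for $t\ge1/2$ then gives

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\sum_j\mathbb E_0[L_j-1-\log L_j]\le\sum_j\mathbb E_0(L_j-1)^2.\tag{8}
$$

On the complex circle $|a|=\varrho$, we have $|\Gamma_j(a)|\le e^{\varrho|S_j|+1/2}$. By Cauchy's estimates, for $|a|\le\varrho/2$ the function $\Gamma_j$ differs from its Taylor polynomial of degree $q-1$ by at most $2(|a|/\varrho)^qe^{\varrho|S_j|+1/2}$. Jensen's inequality gives $\int\Gamma_j\,d\nu_0\ge e^{-1/2}$. Moment matching and (7) now yield

$$
|L_j-1|\le20e\,p\,(6\epsilon/\varrho)^q\,e^{\varrho|S_j|}.
$$

Conditionally on $a_j=a$, the ratio $\Gamma_j(a+b)/\Gamma_j(a)$ is a likelihood ratio and has mean one. Taking $b=\pm2\varrho$ and using $J_j\le\varrho^{-2}$ gives

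$$
\mathbb E_0\big[e^{\pm2\varrho S_j}\mid a_j=a\big]\le e^{2|a|/\varrho+2}.
$$

Integrating over $a\sim\nu_0$ shows that $\mathbb E_0e^{2\varrho|S_j|}\le4e^{5/2}$. By (8) and (6),

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le CNp^2(6\epsilon/\varrho)^{2q}\le C(6c_1)^{2q}\le\frac1{50}
$$

once $c_1$ is small enough. By Pinsker's inequality, with $\mathbb P_1$-probability at least $0.89$, no agent ever pulls $z$.

*Step 4: extracting an instance.* Divide the agents into three types, according to whether $a_j$ equals $\epsilon$, equals $-\epsilon$, or is neither. With $\mathbb P_1$-probability at least $0.9$, all of the following hold:

- each type has at least $m$ agents;
- $|x^\top\theta_j^\perp|\le\lambda\tau$ for all $j$ and $x$, and $|a_j|\le\lambda\tau$ for all agents of the third type;
- $\|\theta_j^\perp\|_2\le\tau(\sqrt d+\lambda)$ for all $j$.

Indeed, each type has expected size at least $10m$, so Chernoff's bound makes the first condition fail with probability at most $3e^{-4}$. Away from $[-\tau,\tau]$ and the two atoms, $\nu_1$ agrees with $\nu_0$. Gaussian tail bounds thus make the other conditions fail with probability at most $N(2K+3)K^{-4}$.

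Under these conditions each type is an $(m,r)$-group, because $\lambda\tau\le r/4$. Moreover, $\|\theta_j\|_2\le3\epsilon\sqrt d\le3c_1d/\sqrt T\le1$. Combining this with Step 3, there is a fixed $(m,r)$-covered instance that satisfies all the conditions and on which $z$ is never pulled with probability at least $1/2$.

On this instance, take an agent with $a_j=\epsilon$. Its mean reward is $\epsilon$ at $z$, and at most $\epsilon/4+r/4\le\epsilon/2$ at every other arm. Its expected regret is therefore at least $\epsilon T/4$. ∎
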